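# On the Worst-Case Error of Private Query Release for Small Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a given set of $m$ linear queries, over a universe of size $N$, be answered on a database of $n$ records under differential privacy? For the error averaged over queries, mechanisms that are nearly optimal for every query set and every $n$ are known. Nikolov (2015) asked for the same result for the worst-case error. We answer this question. Let $h_k$ be the largest discrepancy of at most $k$ columns of the query matrix. We prove that the optimal worst-case error is $h_{\lfloor\varepsilon n\rfloor}/\varepsilon$, up to factors polylogarithmic in $m$, $N$ and $\varepsilon n$. This holds for both pure and approximate privacy. In the approximate case a polynomial-time mechanism attains the bound, with one more factor $\log\frac1\delta$.

As an application, we show that counting queries of VC dimension $d\ge2$ can be released with relative error $\alpha$ from $\varepsilon^{-1}\alpha^{-\frac{2d}{d+1}}\,{\rm polylog}(N/\alpha)$ records. The exponent is optimal.

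## 1 Introduction

Releasing many linear statistics of a data set is a basic task of private learning. It includes the estimation of distribution functions, range counting, and the evaluation of empirical risk over a hypothesis class. Two general methods are available. Factorization mechanisms exploit the structure of the queries, but gain nothing when the database is small. Private multiplicative weights answers counting queries with error about $\sqrt{n/\varepsilon}$, but this guarantee ignores their structure. Both bounds can exceed the optimum by a power of $n$.

For the mean squared error, Nikolov et al. (2013) and Nikolov (2015) constructed mechanisms that are within polylogarithmic factors of optimal for every query set and every $n$. They add Gaussian noise and project the result onto the set of feasible answers. Projection controls the average error, but some queries may be answered badly, and which ones depends on the data. Nikolov (2015) singled out the worst-case error as the main open problem. To our knowledge it has remained open, even for inefficient mechanisms.

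In this paper we solve the problem. Like multiplicative weights, our mechanism repeatedly selects a badly answered query. Before each selection, however, it splits every query into two parts. One part can be answered by a single Gaussian measurement at the end. The other part, the residual, is the only one used for selection. We show that a record pays in privacy only for the squared entries of the residuals that are actually selected. Their sum is controlled by the discrepancy of the queries. The same sum controls the regret of multiplicative weights, so that about $\varepsilon n$ rounds suffice.

The text has the following *structure*. Section 2 defines the truncated discrepancy, states the main theorems and proves the lower bound. Section 3 describes how queries are split. Section 4 presents and analyzes the polynomial-time mechanism, and Section 5 converts it to pure privacy. Section 6 treats classes of bounded VC dimension. The more technical proofs are collected in the Supplementary Materials.

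**Related work.** Differential privacy is due to Dwork et al. (2006). Mechanisms that are nearly optimal for a given query matrix on large databases were developed by Hardt and Talwar (2010), Nikolov et al. (2013) and Edmonds et al. (2020). Muthukrishnan and Nikolov (2012) connected private error with discrepancy and determined the error of halfspace counting as a function of the universe size. Our lower bound is a version of their argument and is not new. For small databases, Błasiok et al. (2019) obtained instance-dependent sample complexity bounds with gaps polynomial in $1/\alpha$.

Private multiplicative weights was introduced by Hardt and Rothblum (2010). Hardt et al. (2012) combined it with the exponential mechanism of McSherry and Talwar (2007). Fitzsimons (2026) obtained the rate $\sqrt{n/\varepsilon}$ under pure privacy by taking a likelihood envelope of a selection-only variant; see also Zou (2026). We use both the selection-only form and the envelope. The independent sampling in the analysis of the envelope is too coarse for our purpose, and we replace it by a low-discrepancy rounding.

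Online factorization of query matrices was studied by Nikolov et al. (2026), for queries that arrive one at a time. We give a self-contained construction. It combines the potential of full-matrix AdaGrad (Duchi et al., 2011) with multiplicative weights on columns. Charging a record only for the outputs that involve it is in the spirit of Kaplan et al. (2021) and Cohen and Lyu (2023).

**Notations.** We write $[N]=\{1,\dots,N\}$. Logarithms are natural, and $C$ denotes absolute constants. For a matrix $A$, $\|A\|_{\max}$ is its largest absolute entry, $\|A\|_*$ is its nuclear norm, and $A_S$ consists of its columns indexed by $S$. The semidefinite order is $\preceq$. Coordinates of a vector are written $v_z$ or $v(z)$. Running times count arithmetic operations, elementary functions, matrix square roots and random draws as exact.

## 2 Truncated discrepancy and the optimal error

Let $A\in\mathbb R^{m\times N}$ be a nonzero matrix with rows $a_1,\dots,a_m$, the queries. A database is a histogram in
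$$\mathcal X_n=\{x\in\mathbb Z_{\ge0}^N\mid \|x\|_1\le n\}.$$
Two databases are neighbors if $\|x-x'\|_1=1$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if $\mathbb P[\mathcal M(x)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(x')\in E]+\delta$ for all neighbors and all events $E$. Its error is
$$\max_{x\in\mathcal X_n}\mathbb E\|\mathcal M(x)-Ax\|_\infty .$$
Let ${\rm opt}_{\varepsilon,\delta}(A,n)$ be the infimum of the error over $(\varepsilon,\delta)$-private mechanisms. Throughout,
$$0<\varepsilon\le1,\qquad n\ge1/\varepsilon,\qquad k=\lfloor\varepsilon n\rfloor,$$
so that $n/k\le2/\varepsilon$. We call
$$h_k=\max_{S\subseteq[N],\ |S|\le k}\ \min_{\chi\in\{\pm1\}^S}\|A_S\chi\|_\infty$$
the *truncated discrepancy* of $A$. It determines the optimal error.

**Theorem 1.** *For every $A$ and every $0\le\delta\le\varepsilon/12$,*
$$\frac{h_k}{40\,\varepsilon\,(1+10\log k)}\le{\rm opt}_{\varepsilon,\delta}(A,n)\le{\rm opt}_{\varepsilon,0}(A,n)\le C\,\frac{h_k}{\varepsilon}\log(2k)\log^{3/2}(2N)\log^{3/2}(2mk).$$

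**Remark 1.** In particular, pure and approximate privacy have the same worst-case error, up to polylogarithmic factors, for every $A$ and $n$. Some dependence on the dimensions of $A$ is necessary. For the identity matrix $h_k=1$, while the standard packing argument gives ${\rm opt}_{\varepsilon,0}=\Omega(\min\{n,\varepsilon^{-1}\log N\})$.

*Proof of the lower bound in Theorem 1.* Let $\mathcal M$ be $(\varepsilon,\delta)$-private with error $E$. Put $q=\lfloor1/\varepsilon\rfloor$ and fix a nonempty $S$ with $|S|\le k$. Draw $\beta$ uniformly from $\{0,1\}^S$. Then $q\beta\in\mathcal X_n$. Let $Y=\mathcal M(q\beta)$, and let $\beta'$ be a fresh draw from the conditional law of $\beta$ given $Y$. The pairs $(\beta,Y)$ and $(\beta',Y)$ have the same law. Hence $\chi=\beta-\beta'$ satisfies $\mathbb E\|A_S\chi\|_\infty\le2E/q$.

Fix $z\in S$ and condition on the other coordinates of $\beta$. Let $P_j$ be the probability that $\beta'_z\ne\beta_z$ given $\beta_z=j$. The vector $\beta'$ is a post-processing of $Y$, and $qe^{q\varepsilon}\delta\le1/4$. So group privacy gives
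$$1-P_1\le eP_0+\tfrac14,\qquad 1-P_0\le eP_1+\tfrac14 .$$
Adding these, we get $\mathbb P[\chi_z\ne0]\ge\frac{3}{4(1+e)}\ge\frac15$.

It follows that $\chi$ has at least $|S|/10$ nonzero coordinates with probability at least $1/9$. By Markov's inequality, $\|A_S\chi\|_\infty>20E/q$ has probability at most $1/10$. Thus a tenth of $S$ can be signed with discrepancy at most $20E/q\le40\varepsilon E$. We repeat the argument on the unsigned columns. After at most $1+10\log k$ repetitions all of $S$ is signed. ∎

The upper bounds use the factorization norm
$$\gamma_2(B)=\min_{B=UV}\ (\text{largest row norm of }U)\cdot(\text{largest column norm of }V),$$
where the norms are Euclidean. It is a norm, and repeating rows does not change it. Let $\Gamma_k$ be the maximum of $\gamma_2(B)$ over submatrices $B$ of $A$ that have at most $k$ rows or at most $k$ columns. We rely on two known facts. Let ${\rm detlb}(B)$ be the maximum of $|\det B'|^{1/j}$ over all $j$ and all $j\times j$ submatrices $B'$ of $B$.

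- If $B$ has at most $k$ rows or at most $k$ columns, then $\gamma_2(B)\le C\log(2k)\,{\rm detlb}(B)$ (Matoušek et al., 2020).
- If every set of columns of a $j\times j$ matrix $B'$ can be signed with discrepancy at most $h$, then $|\det B'|^{1/j}\le2h$ (Lovász et al., 1986).

Together with the factorizations $B=IB=BI$, they give
$$\|A\|_{\max}\le\Gamma_k\le\sqrt k\,\|A\|_{\max},\qquad \Gamma_k\le C\log(2k)\,h_k. \tag{1}$$

**Theorem 2.** *For $0<\delta\le1/2$ there is an $(\varepsilon,\delta)$-private mechanism that runs in time polynomial in $m,N,n$ and has error at most*
$$C\,\frac{\Gamma_k}{\varepsilon}\sqrt{\log(2N)}\Big(\log(2N)+\sqrt{\log(2k)}\,\log(2m)\log\frac2\delta\Big).$$

**Remark 2.** For $\delta\le\varepsilon/12$, the lower bound and (1) give $\Gamma_k/\varepsilon\le C\log^2(2k)\,{\rm opt}_{\varepsilon,\delta}(A,n)$. So the mechanism is within a polylogarithmic factor of optimal for every $A$ and $n$, as Nikolov (2015) asked. It does not need to know $h_k$ or $\Gamma_k$.

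## 3 Online splitting of queries

A positive definite matrix $K$ describes the Gaussian measurement $g\sim\mathcal N(x,\tau^2K^{-1})$. The privacy cost of this measurement for a record of type $z$ is governed by $K_{zz}$. It answers a query $a$ with variance $\tau^2a^\top K^{-1}a$. Our aim is to enlarge $K$ as queries arrive, so that each of them satisfies $a^\top K^{-1}a\le1$ while the diagonal stays small.

For positive definite $D$ and $M$, let
$$G(D,M)=D^{-1/2}\big(D^{1/2}MD^{1/2}\big)^{1/2}D^{-1/2}.$$

> **Algorithm 1.** Insertion of a query. Parameter: $\gamma\ge\|A\|_{\max}$.
>
> **Initial state:** $D=M=I/N$ and $K=\gamma^2I$.
>
> **To insert a row $a$ of $A$,** put $\bar a=a/\gamma$. While $\bar a^\top G(D,M)^{-1}\bar a>1$, make the following pass.
>
> 1. $M'\leftarrow M+\bar a\bar a^\top/N^2$ and $\Delta\leftarrow G(D,M')-G(D,M)$.
> 2. $K\leftarrow K+\gamma^2\Delta$ and $M\leftarrow M'$.
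> 3. $D_{zz}\leftarrow D_{zz}(1+\Delta_{zz}/8)$ for all $z\in[N]$.
> 4. If ${\rm tr}\,D>2$, stop and report failure.

From now on we write
$$\kappa=\gamma\sqrt{11\log(2N)}.$$

**Theorem 3.** *Insert any sequence of rows of $A$, stopping at the first failure, if there is one.*

1. *The total number of passes is at most $24N^2+1$.*
2. *The matrix $K$ is nondecreasing in the order $\preceq$. After a successful insertion of $a$, we have $a^\top K^{-1}a\le1$ and $\max_zK_{zz}\le\kappa^2$.*
3. *If the matrix formed by the rows of the sequence has $\gamma_2$-norm at most $\gamma$, no insertion fails.*

The proof is in Appendix A. The idea is that ${\rm tr}(DG(D,M))$ grows linearly in the number of passes, while a factorization of the rows allows it to grow only like a square root.

Suppose that a successful insertion of $a$ would change the current matrix $K$ to $K^a$. We split $a=\ell+r$, where
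$$\ell=K(K^a)^{-1}a,\qquad r=(K^a-K)(K^a)^{-1}a, \tag{2}$$
and we call $r$ the *residual* of $a$. The part $\ell$ is already covered by $K$. The residual is paid for by the growth of the diagonal.

**Lemma 1.** *We have $\ell^\top K^{-1}\ell\le1$, and $r(z)^2\le K^a_{zz}-K_{zz}$ for every $z$.*

*Proof.* Let $v=(K^a)^{-1}a$, so that $v^\top K^av\le1$. Then $\ell^\top K^{-1}\ell=v^\top Kv\le1$. The Cauchy–Schwarz inequality for the semidefinite form $K^a-K$ gives
$$r(z)^2\le(K^a-K)_{zz}\cdot v^\top(K^a-K)v\le(K^a-K)_{zz}. \qquad ∎$$

## 4 Multiplicative weights on residual queries

The next algorithm keeps an estimate $\hat x_t$ of the database and uses it only on residuals. An auxiliary type $z=0$ accounts for databases with fewer than $n$ records.

> **Algorithm 2.** Residual multiplicative weights. Parameters: $\gamma\ge\|A\|_{\max}$ and $\theta>0$.
>
> **Input:** $x$. Put $\tau=\theta\kappa$ and $w_1(z)=1$ for $z=0,\dots,N$. Initialize Algorithm 1.
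>
> **For** $t=1,\dots,k$:
>
> 1. For each $i\in[m]$, insert $a_i$ into a copy of the current state of Algorithm 1. If any of these trials fails, abort. Otherwise split every row by (2), obtaining $A=L_t+R_t$.
> 2. Put $\hat x_t(z)=n\,w_t(z)/\sum_{z'=0}^Nw_t(z')$ for $z\in[N]$.
> 3. Draw $(i_t,s_t)\in[m]\times\{\pm1\}$ from the distribution
> $$\nu_{t,x}(i,s)\propto\exp\big(s\,(R_t(x-\hat x_t))_i/\tau\big).$$
> 4. Let $r_t$ be $s_t$ times row $i_t$ of $R_t$, with $r_t(0)=0$. Put $w_{t+1}(z)=w_t(z)\big(1+\frac{r_t(z)}{2\kappa}\big)$.
> 5. Insert $a_{i_t}$ into the actual state.
>
> Draw $g\sim\mathcal N(x,\tau^2K^{-1})$, where $K$ is the final matrix.
>
> **Output:** $\hat y=\frac1k\sum_{t=1}^k(L_tg+R_t\hat x_t)$.

The database is used only in step 3 and in the draw of $g$. The objects $L_t,R_t,\hat x_t,K$ and the decision to abort are functions of the earlier selections. Each trial involves at most $k$ rows, so the algorithm never aborts if $\gamma\ge\Gamma_k$.

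By Theorem 3 and Lemma 1, the following holds for *every* sequence of selections, over the rounds in which a selection is made:
$$\|R_t\|_{\max}\le\kappa,\qquad\sum_tr_t(z)^2\le\kappa^2\quad\text{for all }z. \tag{3}$$
Indeed, the increments of $K_{zz}$ telescope. Since $K$ is nondecreasing, its final value satisfies
$$\max_zK_{zz}\le\kappa^2,\qquad\ell^\top K^{-1}\ell\le1\quad\text{for every row }\ell\text{ of every }L_t. \tag{4}$$

Accuracy follows from (3), (4) and a second-order regret bound.

**Lemma 2.** *For every $x\in\mathcal X_n$,*
$$\mathbb E\big[\|\hat y-Ax\|_\infty\mathbf 1_{\rm no\ abort}\big]\le E_0:=\kappa\Big(\frac{6\log(2N)}{\varepsilon}+3\theta\log(2m)\Big).$$

For privacy, ordinary composition would charge each round for the largest entry of $R_t$ and lose a factor $\sqrt k$. The next inequality lets us charge only the entry that was drawn.

**Lemma 3.** *Let $\lambda\ge1$, and let $u$ be a random variable with $|u|\le\frac1{4\lambda}$. Then*
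$$\mathbb E\exp\big(\lambda(\log\mathbb Ee^u-u)-3\lambda^2u^2\big)\le1.$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 2.* Put
$$J=1+\lceil\tfrac12\log_2k\rceil,\qquad\lambda=\varepsilon^{-1}\log(2/\delta),\qquad\theta=4\lambda\sqrt J .$$
Run Algorithm 2 with $\gamma=2^j\|A\|_{\max}$ for $j=0,1,\dots$, and return the output of the first run that does not abort. By (1), at most $J$ values of $\gamma$ can be used, and their sum is at most $4\Gamma_k$. Summing Lemma 2 over these values gives the error bound. The running time follows from Theorem 3.

We show that the whole transcript, consisting of the selections of all runs and the vector $g$, is private. Let $x'=x\pm e_z$. Let $\Lambda$ be the logarithm of the ratio of the transcript's densities under $x$ and $x'$. All expectations are taken under $x$.

Consider one selection and condition on the past. Put $u(i,s)=s\,(R_t(x'-x))_i/\tau$. Then $\nu_{t,x'}$ is proportional to $\nu_{t,x}e^u$. So this selection contributes
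$$\log\mathbb E_{\nu_{t,x}}e^u-u(i_t,s_t)$$
to $\Lambda$. By (3), $|u|\le1/\theta\le1/(4\lambda)$, and Lemma 3 applies.

Let $\Lambda_1$ be the sum of these contributions over all rounds of all runs, and let $U$ be the corresponding sum of $u(i_t,s_t)^2$. Iterating Lemma 3 gives $\mathbb E\exp(\lambda\Lambda_1-3\lambda^2U)\le1$. By (3), $U\le J/\theta^2$ on every transcript. Therefore
$$\mathbb Ee^{\lambda\Lambda_1}\le e^{3J\lambda^2/\theta^2}.$$

Given the selections, the contribution of $g$ has law $\mathcal N(v/2,v)$, where $v=K_{zz}/\tau^2\le\theta^{-2}$. Its exponential moment of order $\lambda$ is $e^{\lambda(\lambda+1)v/2}\le e^{\lambda^2/\theta^2}$. Hence
$$\mathbb Ee^{\lambda\Lambda}\le e^{4J\lambda^2/\theta^2}=e^{1/4}\le2 .$$
Markov's inequality gives $\mathbb P[\Lambda>\varepsilon]\le2e^{-\lambda\varepsilon}=\delta$. This holds for every ordered pair of neighbors, which implies $(\varepsilon,\delta)$-privacy. ∎

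## 5 The case of pure privacy

We now remove $\delta$, giving up computational efficiency. Let $b$ be the least power of two with $b\ge8\log(11N)/\varepsilon$. Consider Algorithm 2 with
$$\gamma=\Gamma_k,\qquad\theta=400\,b\sqrt{\log(8mk)}. \tag{5}$$
It never aborts, and it is well defined for any real input $y\in\mathbb R^N$. Let $\omega=((i_t,s_t)_{t\le k},g)$ be its transcript and $\hat y(\omega)$ its output. Let $p_y(\omega)>0$ be the density of the transcript on input $y$, with respect to the product of counting and Lebesgue measures. Put
$$V_z(y,\omega)=\sum_{t=1}^k\mathbb E_{(i,s)\sim\nu_{t,y}}\big[(R_t)_{iz}^2\big].$$

**Definition 1.** A transcript $\omega$ is *good* for $y\in\mathcal X_n$ if
$$\|\hat y(\omega)-Ay\|_\infty\le4E_0\qquad\text{and}\qquad\max_zV_z(y,\omega)\le2\kappa^2\log(11N).$$

**Lemma 4.** *For $y\in\mathcal X_n$, a transcript drawn from $p_y$ is good for $y$ with probability at least $1/2$.*

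The main step is that a single function of bounded mass dominates all the densities $p_y$ on their good transcripts, once they are discounted by the distance from $x$.

**Lemma 5.** *For every $x\in\mathcal X_n$ there is a function $\bar p_x\ge0$ with $\int\bar p_x\le2$ such that*
$$e^{-\varepsilon\|y-x\|_1/4}\,p_y(\omega)\le\bar p_x(\omega)$$
*whenever $y\in\mathcal X_n$ and $\omega$ is good for $y$.*

These lemmas are proved in Appendix C. We apply them to an envelope of the kind used by Fitzsimons (2026).

*Proof of the upper bound in Theorem 1.* Define
$$f_x(\omega)=\max_{y\in\mathcal X_n}\ e^{-\varepsilon\|y-x\|_1/2}\,p_y(\omega)\,\mathbf 1[\omega\text{ is good for }y],\qquad Z_x=\int f_x .$$
Lemmas 4 and 5 give $1/2\le Z_x\le2$. The mechanism draws $\omega$ from $f_x/Z_x$ and returns $\hat y(\omega)$. When $x$ is replaced by a neighbor, both $f_x(\omega)$ and $Z_x$ change by a factor of at most $e^{\varepsilon/2}$. So the mechanism is $(\varepsilon,0)$-private.

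For $\omega$ with $f_x(\omega)>0$, let $y(\omega)$ be the first maximizer in some fixed order, and put $\rho(\omega)=\|y(\omega)-x\|_1$. Lemma 5 says that $f_xe^{\varepsilon\rho/4}\le\bar p_x$. Hence $\mathbb Ee^{\varepsilon\rho/4}\le4$, and Jensen's inequality gives $\mathbb E\rho\le6/\varepsilon$. Since $\omega$ is good for $y(\omega)$,
$$\mathbb E\|\hat y(\omega)-Ax\|_\infty\le4E_0+\frac{6\|A\|_{\max}}\varepsilon\le C\,\frac{\Gamma_k}{\varepsilon}\log^{3/2}(2N)\log^{3/2}(2mk).$$
The last step uses (5) and $b\le16\log(11N)/\varepsilon$. It remains to apply (1). ∎

## 6 An application to VC classes

Let $A$ be the incidence matrix of a family of distinct subsets of $[N]$. We say that the *relative error* is at most $\alpha$ if the error is at most $\alpha n$. By Theorem 1, the best relative error is $h_k/k$ up to logarithmic factors. Known discrepancy bounds therefore translate into sample complexities, as in Table 1.

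| Queries | $h_k$ | Sufficient $n$ | Source for $h_k$ |
|---|---|---|---|
| Arbitrary sets | $O(\sqrt{k\log(2m)})$ | $\varepsilon^{-1}\alpha^{-2}$ | random signs |
| VC dimension $d$ | $O(k^{\frac12-\frac1{2d}})$ | $\varepsilon^{-1}\alpha^{-\frac{2d}{d+1}}$ | Matoušek (1995) |
| Halfspaces in $\mathbb R^d$ | $O(k^{\frac12-\frac1{2d}})$ | $\varepsilon^{-1}\alpha^{-\frac{2d}{d+1}}$ | Matoušek (1995) |
| Balls in $\mathbb R^d$ | $O(k^{\frac12-\frac1{2d}}\sqrt{\log(2k)})$ | $\varepsilon^{-1}\alpha^{-\frac{2d}{d+1}}$ | Matoušek et al. (1993) |

*Table 1: Database sizes that suffice for relative error $\alpha$ under pure privacy, for fixed $d\ge2$ and up to factors polylogarithmic in $m$, $N$ and $1/\alpha$. The first line was known.*

**Corollary 1.** *Fix $d\ge2$ and let $0<\alpha\le1/2$. For a family of VC dimension at most $d$, and for halfspaces on any $N$ points of $\mathbb R^d$, relative error $\alpha$ is attainable under $(\varepsilon,0)$-privacy with*
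$$n=\varepsilon^{-1}\alpha^{-\frac{2d}{d+1}}\,{\rm polylog}(N/\alpha).$$
*Conversely, consider halfspaces on a grid $[u]^d$ with $u^d\ge\alpha^{-2}$. If $n\ge1/\varepsilon$, $\delta\le\varepsilon/12$, and an $(\varepsilon,\delta)$-private mechanism has relative error at most $\alpha$, then*
$$n\ge c_d\,\varepsilon^{-1}\big(\alpha\log(1/\alpha)\big)^{-\frac{2d}{d+1}}$$
*for a constant $c_d>0$.*

*Proof.* In both cases the family has $O(j^d)$ distinct traces on any $j$ points. Hence $m=O(N^d)$, and $h_k=O(k^{1/2-1/(2d)})$ by Matoušek (1995). Theorem 1 bounds the relative error by $k^{-\frac{d+1}{2d}}\,{\rm polylog}(2Nk)$, which proves the first claim.

For the converse we may assume $k\le\alpha^{-2}$. Every two-coloring of the grid $[j]^d$ has halfspace discrepancy $\Omega(j^{(d-1)/2})$ (Alexander, 1990; Chazelle et al., 1995). Taking $j=\lfloor k^{1/d}\rfloor\le u$ gives $h_k=\Omega(k^{1/2-1/(2d)})$. By Theorem 1, $\alpha=\Omega\big(k^{-\frac{d+1}{2d}}/\log(2k)\big)$, and the claim follows. ∎

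For halfplanes and constant $\varepsilon$, for example, multiplicative weights and factorization guarantee error about $\min\{n^{1/2},N^{1/4}\}$. Our error is $n^{1/4}\,{\rm polylog}(Nn)$. If the records are an i.i.d. sample, this is below the sampling error of order $\sqrt n$ as soon as $n$ exceeds a power of $\log N$.

## 7 Conclusions and future research

Up to logarithmic factors, the only obstacle to answering every query accurately is a reconstruction attack on at most $\varepsilon n$ types of records. This is true under pure as well as approximate privacy. The reason is that selecting queries adaptively costs little more privacy than answering the selected queries would.

Two questions remain. Our pure mechanism is not efficient, and we do not know whether its guarantee can be obtained in time polynomial in $m$, $N$ and $n$. Also, as in the results for the mean squared error, the approximation ratio contains powers of $\log N$. These matter for exponentially large universes, such as those of marginal queries. Removing them would require lower bounds that go beyond discrepancy, for instance those based on fingerprinting codes (Bun et al., 2014).

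# Supplementary Materials

## A Proofs for Section 3

*Proof of Theorem 3.* By scaling we may assume $\gamma=1$, so that all entries of $A$ lie in $[-1,1]$. Define
$$F(D,M)={\rm tr}\big(DG(D,M)\big)={\rm tr}\big((D^{1/2}MD^{1/2})^{1/2}\big).$$
Note that $F(D,M)=\|Z\|_*$ for any matrix $Z$ with $Z^\top Z=D^{1/2}MD^{1/2}$.

**Monotonicity.** The square root is operator monotone, so $G$ and $F$ are nondecreasing in $M$. The matrix $G=G(D,M)$ is the unique positive definite solution of $GDG=M$. This equation is equivalent to $G^{-1}MG^{-1}=D$. Therefore
$$G(D,M)^{-1}=G(M,D),\qquad F(M,D)={\rm tr}(MG^{-1})={\rm tr}(GD)=F(D,M).$$
So $G$ is nonincreasing in $D$, and $F$ is nondecreasing in $D$.

In each pass $\Delta\succeq0$, so $D$, $M$ and $K$ are nondecreasing. Initially $K=G(D,M)=I$. Step 2 adds $\Delta$ to both $K$ and $G(D,M)$, and step 3 can only decrease $G(D,M)$. Thus $K\succeq G(D,M)$ at all times. In particular, $a^\top K^{-1}a\le1$ after a successful insertion of $a$.

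**One pass.** We call ${\rm tr}(D\Delta)=F(D,M')-F(D,M)$ the *gain* of a pass, where $D$ is taken before step 3. Since $aa^\top/N^2\preceq I/N\preceq M$, we have $M'\preceq2M$, and hence $G(D,M')\preceq\sqrt2\,G(D,M)$. The function $X\mapsto{\rm tr}\,X^{1/2}$ is concave with gradient $\frac12X^{-1/2}$. Taking the gradient at $D^{1/2}M'D^{1/2}$ and using the loop condition, we obtain
$${\rm tr}(D\Delta)\ge\frac{a^\top G(D,M')^{-1}a}{2N^2}\ge\frac1{2\sqrt2N^2}\ge\frac1{3N^2}. \tag{6}$$

Passing from $M$ to $M'$ appends the row $a^\top D^{1/2}/N$ to $Z$. By the triangle inequality for the nuclear norm, the gain is at most $\|D^{1/2}a\|_2/N\le\sqrt2/N$. Since $D$ is diagonal with $D_{zz}\ge1/N$, it follows that
$$0\le\Delta_{zz}\le\sqrt2. \tag{7}$$

**All passes.** Let $\sigma$ be the sum of the gains of the first $j$ passes. Initially ${\rm tr}\,D=F(D,M)=1$. After these passes,
$${\rm tr}\,D=1+\frac\sigma8,\qquad F(D,M)\ge1+\sigma,\qquad\sigma\ge\frac j{3N^2}. \tag{8}$$
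The second relation uses the monotonicity of $F$ in $D$, and the third uses (6). As long as there is no failure, $\sigma\le8$, so $j\le24N^2$. This proves the first claim.

Without failure we also have $D_{zz}\le2$, so the product of $1+\Delta_{zz}/8$ over all passes is at most $2N$. By (7), $\log(1+\Delta_{zz}/8)\ge\Delta_{zz}/9$. Hence
$$K_{zz}\le1+9\log(2N)\le11\log(2N),$$
which completes the second claim.

For the third claim, let $B$ be the $j\times N$ matrix that lists the row used in each pass. By assumption $B=UV$, where the rows of $U$ and the columns of $V$ have norm at most $1$. We have $M=I/N+B^\top B/N^2$. So we may take for $Z$ the matrix $N^{-1/2}D^{1/2}$ stacked on $N^{-1}BD^{1/2}$. With $\|\cdot\|_F$ the Frobenius norm,
$$F(D,M)\le\frac{\|D^{1/2}\|_*}{\sqrt N}+\frac{\|U\|_F\|VD^{1/2}\|_F}{N}\le\sqrt{{\rm tr}\,D}\,\Big(1+\frac{\sqrt j}N\Big).$$
Combining this with (8) and the Cauchy–Schwarz inequality,
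$$(1+\sigma)^2\le\Big(1+\frac\sigma8\Big)\big(1+\sqrt{3\sigma}\big)^2\le4\Big(1+\frac\sigma8\Big)(1+\sigma).$$
Thus $\sigma\le6$, and ${\rm tr}\,D\le7/4$ after every pass. No failure occurs. ∎

## B Proofs for Section 4

We use two elementary inequalities:
$$\log(1+v)\ge v-v^2\quad(v\ge-\tfrac12),\qquad e^v\le1+v+v^2\quad(|v|\le1). \tag{9}$$

*Proof of Lemma 2.* Put $\bar L=\frac1k\sum_tL_t$. If the run does not abort, then
$$\hat y-Ax=\bar L(g-x)-\frac1k\sum_{t=1}^kR_t(x-\hat x_t). \tag{10}$$
By (4) and convexity, every row $\ell$ of $\bar L$ satisfies $\ell^\top K^{-1}\ell\le1$. Given the selections, the coordinates of $\bar L(g-x)$ are therefore centered Gaussians of variance at most $\tau^2$. Their expected maximum absolute value is at most $\tau\sqrt{2\log(2m)}\le2\tau\log(2m)$.

For the second term we follow the analysis of Cesa-Bianchi et al. (2007). Let $W_t=\sum_{z=0}^Nw_t(z)$. By (3) the weights are positive, and
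$$W_{t+1}=W_t\Big(1+\frac{\langle r_t,\hat x_t\rangle}{2\kappa n}\Big).$$
By (3) and (9), for each $z\in\{0,\dots,N\}$,
$$\frac1{2\kappa}\sum_tr_t(z)-\frac14\le\log w_{k+1}(z)\le\log W_{k+1}\le\log(N+1)+\frac1{2\kappa n}\sum_t\langle r_t,\hat x_t\rangle .$$
Multiply by $x_z$, where $x_0=n-\|x\|_1$, and sum over $z$. This gives
$$\sum_t\langle r_t,x-\hat x_t\rangle\le2\kappa n\big(\log(N+1)+\tfrac14\big)\le3\kappa n\log(2N). \tag{11}$$

Let
$$d_t=\|R_t(x-\hat x_t)\|_\infty-\langle r_t,x-\hat x_t\rangle\ge0,$$
with $d_t=0$ if no selection is made in round $t$. For a distribution proportional to $e^{\phi/\tau}$ on $2m$ points, with entropy $H$, we have $\mathbb E\phi+\tau H=\tau\log\sum e^{\phi/\tau}\ge\max\phi$. Since $H\le\log(2m)$, we get $\mathbb Ed_t\le\tau\log(2m)$.

If the run does not abort, then (11) and $n/k\le2/\varepsilon$ give
$$\frac1k\sum_t\|R_t(x-\hat x_t)\|_\infty\le\frac{6\kappa\log(2N)}\varepsilon+\frac1k\sum_td_t .$$
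Substituting into (10) and taking expectations proves the lemma. ∎

*Proof of Lemma 3.* For $|v|\le1/4$, the first inequality in (9) gives
$$\log(1+v-v^2)\ge v-v^2-(v-v^2)^2\ge v-3v^2 .$$
Taking $v=-\lambda u$, we obtain
$$\mathbb Ee^{-\lambda u-3\lambda^2u^2}\le1-\lambda\mathbb Eu-\lambda^2\mathbb Eu^2\le\exp(-\lambda\mathbb Eu-\lambda^2\mathbb Eu^2).$$
The second inequality in (9) gives $(\mathbb Ee^u)^\lambda\le\exp(\lambda\mathbb Eu+\lambda\mathbb Eu^2)$. The product of the two bounds is $\exp((\lambda-\lambda^2)\mathbb Eu^2)\le1$. ∎

## C Proofs for Section 5

In this appendix the parameters are those of (5).

*Proof of Lemma 4.* By Lemma 2 and Markov's inequality, the first condition of Definition 1 fails with probability at most $1/4$.

Fix $z$. Let $U_t=r_t(z)^2/\kappa^2\in[0,1]$, and let $\bar U_t$ be its conditional mean given the past. On $[0,1]$ we have $e^{-v}\le1-v/2$. So the conditional mean of $e^{-U_t}$ is at most $e^{-\bar U_t/2}$, and
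$$\mathbb E\exp\Big(\sum_t\big(\tfrac12\bar U_t-U_t\big)\Big)\le1 .$$
Now $\sum_t\bar U_t=V_z/\kappa^2$, and $\sum_tU_t\le1$ by (3). Therefore $\mathbb Ee^{V_z/(2\kappa^2)}\le e$, and
$$\mathbb P\big[V_z>2\kappa^2\log(11N)\big]\le\frac e{11N}\le\frac1{4N}.$$
A union bound over $z$ completes the proof. ∎

To prove Lemma 5 we round $y-x$ to the lattice $b\mathbb Z^N$ in a way that changes every residual query only slightly. We use the following form of Banaszczyk's theorem.

**Theorem 4** (Bansal et al., 2018). *For any finite family of vectors $(v_z)$ of Euclidean norm at most $1$, there are random signs $(\chi_z)$ such that $\mathbb E\exp\langle w,\sum_z\chi_zv_z\rangle\le\exp(20\|w\|_2^2)$ for all $w$.*

**Lemma 6.** *Fix a transcript $\omega$ and a vector $v\in\mathbb Z^N$ with $\|v\|_1\le2n$. There is a finitely supported random vector $\xi$ such that*

1. *$v+\xi\in b\mathbb Z^N$ always, $\mathbb E\xi=0$, and $\mathbb E\|v+\xi\|_1=\|v\|_1$;*
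2. *$\mathbb E\xi\xi^\top\preceq160\,b\,{\rm diag}(|v_1|,\dots,|v_N|)$;*
3. *$\|R_t\xi\|_\infty\le\tau$ always, for every $t$.*

*Proof.* Let $R$ be the $mk\times N$ matrix obtained by stacking $R_1,\dots,R_k$, and define $L$ in the same way. By (4), the factorization $L=(LK^{-1/2})K^{1/2}$ shows that $\gamma_2(L)\le\kappa$.

Let $S\subseteq[N]$ be nonempty. Divide it into $c=\lceil|S|/k\rceil$ blocks of at most $k$ columns. Factor the corresponding blocks of $A$ as $U_jV_j$, with row norms of $U_j$ at most $\Gamma_k$ and column norms of $V_j$ at most $1$. Then
$$A_S=[U_1\ \cdots\ U_c]\,{\rm diag}(V_1,\dots,V_c),$$
so $\gamma_2(A_S)\le\sqrt c\,\Gamma_k$. Since $R_t=A-L_t$ and $\Gamma_k\le\kappa$,
$$\gamma_2(R_S)\le\kappa\big(2+\sqrt{|S|/k}\big). \tag{12}$$

**Signing one set.** Write $R_S=UV$, with row norms of $U$ at most $\gamma_2(R_S)$ and column norms of $V$ at most $1$. Apply Theorem 4 to the vectors $(e_z,Ve_z)/\sqrt2$, $z\in S$. Multiply the resulting $\chi$ by an independent uniform sign, so that its law is symmetric. Then $\mathbb E\chi\chi^\top\preceq80I$, and each coordinate of $R_S\chi$ is subgaussian with variance proxy $80\gamma_2(R_S)^2$. Consider the conditions
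$$\|R_S\chi\|_\infty\le\gamma_2(R_S)\sqrt{160\log(8mk)},\qquad\Big|\sum_{z\in S}{\rm sign}(v_z)\chi_z\Big|\le18\sqrt{|S|}. \tag{13}$$
The first fails with probability at most $1/4$ by a union bound. The second fails with probability at most $80/324<1/4$ by Chebyshev's inequality. Both are invariant under $\chi\mapsto-\chi$. Conditioning on them gives a law $\pi_S$ on $\{\pm1\}^S$ under which (13) always holds, $\mathbb E\chi=0$, and $\mathbb E\chi\chi^\top\preceq160I$.

**Rounding bit by bit.** Let $b=2^p$ and $v^0=v$. Given $v^j\in2^j\mathbb Z^N$ with $j<p$, let $S_j$ be the set of $z$ for which $v^j_z/2^j$ is odd. Draw $\chi^j$ from $\pi_{S_j}$ and extend it by zeros, with $\chi^j=0$ if $S_j$ is empty. Put
$$v^{j+1}=v^j+2^j\chi^j\in2^{j+1}\mathbb Z^N .$$
Finally let $\xi=v^p-v$.

The sequence $(v^j)$ is a martingale. No coordinate crosses zero, because $|v_z^j|\ge2^j$ on $S_j$. Hence $\mathbb E|v^j_z|=|v_z|$, which gives the first claim. It also gives $\mathbb P[z\in S_j]\le2^{-j}|v_z|$. By orthogonality of martingale increments,
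$$\mathbb E\xi\xi^\top\preceq160\sum_{j<p}4^j\,{\rm diag}\big(\mathbb P[z\in S_j]\big)\preceq160\,b\,{\rm diag}(|v_z|),$$
which is the second claim.

For the third claim, note that $|S_j|\le2^{-j}\|v^j\|_1$. The second condition in (13) then gives
$$\|v^{j+1}\|_1\le\|v^j\|_1+18\cdot2^{j/2}\|v^j\|_1^{1/2}\le\big(\|v^j\|_1^{1/2}+9\cdot2^{j/2}\big)^2 .$$
Summing a geometric series, $\|v^j\|_1^{1/2}\le\sqrt{2n}+22\cdot2^{j/2}$. Since $n/k\le2/\varepsilon$, it follows that
$$\sqrt{|S_j|/k}\le22+2(\varepsilon2^j)^{-1/2}.$$
Using (12), (13) and $b\ge1/\varepsilon$, we conclude that
$$\|R\xi\|_\infty\le\kappa\sqrt{160\log(8mk)}\sum_{j<p}\Big(24\cdot2^j+\frac{2\cdot2^{j/2}}{\sqrt\varepsilon}\Big)\le29\,b\,\kappa\sqrt{160\log(8mk)}\le\tau. \qquad ∎$$

*Proof of Lemma 5.* Define
$$\bar p_x(\omega)=\sum_{w\in b\mathbb Z^N}e^{-\varepsilon\|w\|_1/8}\,p_{x+w}(\omega).$$
Each $p_{x+w}$ is a probability density, and $e^{\varepsilon b/8}\ge11N$. Hence
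$$\int\bar p_x=\Big(1+\frac2{e^{\varepsilon b/8}-1}\Big)^N\le\Big(1+\frac1{5N}\Big)^N\le2 .$$

Let $\omega$ be good for $y$. Put $v=y-x$ and $\rho=\|v\|_1\le2n$, and take $\xi$ from Lemma 6. The objects $R_t,r_t,\hat x_t,K$ depend on $\omega$ alone. Therefore
$$\log\frac{p_{y+\xi}(\omega)}{p_y(\omega)}=\sum_{t=1}^k\Big(\frac{\langle r_t,\xi\rangle}\tau-\log\mathbb E_{(i,s)\sim\nu_{t,y}}e^{s(R_t\xi)_i/\tau}\Big)+\frac{\xi^\top K(g-y)}{\tau^2}-\frac{\xi^\top K\xi}{2\tau^2}.$$
By the third claim of Lemma 6, the variable $u=s(R_t\xi)_i/\tau$ satisfies $|u|\le1$. So (9) gives $\log\mathbb E_{\nu_{t,y}}e^u\le\mathbb E_{\nu_{t,y}}(u+u^2)$.

Now average over $\xi$. All linear terms vanish, and the second claim of Lemma 6 bounds the quadratic ones. Using Definition 1 and (4), we obtain
$$\mathbb E_\xi\log\frac{p_{y+\xi}(\omega)}{p_y(\omega)}\ge-\frac{160\,b}{\tau^2}\sum_z|v_z|\Big(V_z(y,\omega)+\frac{K_{zz}}2\Big)\ge-\frac{480\,b\,\rho\log(11N)}{\theta^2}\ge-\frac{\varepsilon\rho}8 .$$
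The last step uses $\log(11N)\le\varepsilon b/8$ and $\theta\ge400b$.

Put $w=v+\xi\in b\mathbb Z^N$. Then $y+\xi=x+w$ and $\mathbb E\|w\|_1=\rho$, so
$$\mathbb E_\xi\Big[\log p_{x+w}(\omega)-\frac{\varepsilon\|w\|_1}8\Big]\ge\log p_y(\omega)-\frac{\varepsilon\rho}4 .$$
Some value of $w$ attains at least this average. The corresponding term of $\bar p_x(\omega)$ is then at least $e^{-\varepsilon\rho/4}p_y(\omega)$. ∎
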